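# Asymptotic KKT Regularity beyond Reflexive Spaces: Singular Sequences and Analytic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgens, Kanzow, Mehlitz, and Wachsmuth proved that local minimizers satisfy asymptotic KKT (AKKT) conditions and that AKKT regularity is a constraint qualification. They assume a reflexive space, a weakly lower semicontinuous objective, and a weak closedness property of the constraints. We obtain both conclusions in every Banach space and for every smooth objective, under a weaker condition on almost feasible sequences. This condition is needed only along sequences on which the slope of the constraint violation $\varphi$ is at most $\omega(\varphi)$, for one gauge $\omega$ with $\int_0^1 dr/\omega(r)<\infty$. The integral condition is sharp. A metric version of the condition, together with a weak\* form of AKKT regularity, yields Abadie's constraint qualification.

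No such condition is needed for a large class of analytic problems without an abstract constraint set. The class consists of real-analytic operator equations, finite-dimensional analytic constraints with a convex semialgebraic right-hand side, and further constraints satisfying a linearized Slater condition. Here, strong AKKT regularity alone implies Abadie's condition in arbitrary Banach spaces. This fails for a single continuously differentiable inequality in a Hilbert space.

**Key words.** Asymptotic KKT Conditions, Constraint Qualifications, Nonreflexive Banach Spaces, Analytic Mappings

**AMS subject classifications.** 49K27, 90C30, 90C48

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $f\colon X\to\mathbb R$ and $G\colon X\to Y$ be continuously Fréchet differentiable, and let $C\subset X$, $K\subset Y$ be nonempty, closed, and convex. This paper is about the problem

$$\text{(P)}\qquad \underset{x\in C}{\text{minimize}}\ f(x)\quad\text{subject to}\quad G(x)\in K,$$

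whose feasible set we call $\mathcal F$.

Börgens, Kanzow, Mehlitz, and Wachsmuth [7] carried the AKKT conditions and the associated constraint qualifications (CQs), see [1, 2], over to (P). Their Proposition 3.3 states that a local minimizer is a strong AKKT point if $X$ is reflexive, $f$ is weakly sequentially lower semicontinuous, and

$$\forall\{x^k\}\subset C:\qquad x^k\rightharpoonup x,\quad d_K(G(x^k))\to0\quad\Longrightarrow\quad G(x)\in K.\tag{1.1}$$

Under these assumptions, AKKT regularity is a CQ. If $X$ is also separable, its strong-weak form implies Abadie's CQ. The assumptions exclude spaces such as $L^\infty$ and $C(\bar\Omega)$, and (1.1) typically fails for nonconvex pointwise constraints in Lebesgue spaces.

We improve these results in three ways.

1. The three assumptions are replaced by one weaker condition, which concerns only sequences on which the constraints degenerate at a prescribed rate (Theorem 3.4). The range of admissible rates is optimal (Example 6.1).
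2. Abadie's CQ holds in any Banach space under a metric version of that condition and a weak\* form of AKKT regularity (Theorem 4.2).
3. For $C=X$ and the analytic systems described in the abstract, all three assumptions can be deleted: strong AKKT regularity implies Abadie's CQ (Theorem 5.2). No kernel or range has to be complemented. This is our principal result.

The closest work after [7] is that of Kruger and Mehlitz [11], who derive approximate stationarity from a relative lower semicontinuity property. Their Proposition 3.10 verifies this property from weak closedness in reflexive spaces, or from upper semicontinuity of the perturbed feasible sets. Our condition in Section 3 is a variant of their property for linear functions, and the penalization argument in Theorem 3.4 follows [7, 11]. What we add there is the restriction to singular sequences and its sharp threshold. Multiplier rules for degenerate infinite systems are also obtained in [5, 6], from constant rank and splitting assumptions which we do not use.

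Section 2 collects notation and tools. Sections 3 and 4 treat the AKKT conditions and Abadie's CQ, and Section 5 treats analytic constraints. Section 6 contains two counterexamples, and Section 7 some final remarks.

## 2. Preliminaries

Closed balls are written $B_r(x)$, and $\varphi:=d_K\circ G$ is the constraint violation. A sequence $\{x^k\}\subset C$ is *almost feasible* if $\varphi(x^k)\to0$. We use the convex normal cone $\mathcal N$, the Fréchet normal cone $\widehat{\mathcal N}$, the tangent cone $\mathcal T$, and the Clarke tangent cone $\mathcal T^{\rm Cl}$. For $\bar x\in\mathcal F$, let

$$\mathcal L:=\{d\in\mathcal T_C(\bar x)\mid G'(\bar x)d\in\mathcal T_K(G(\bar x))\}.$$

Following [7], for $x\in C$ and $r\ge0$ we put

$$\mathcal M(x,r):=\{G'(x)^*\lambda+\mu\mid \mu\in\mathcal N_C(x),\ \langle\lambda,y-G(x)\rangle\le r\ \ \forall y\in K\}.$$

We always have

$$\mathcal T^{\rm Cl}_{\mathcal F}(\bar x)\subset\mathcal T_{\mathcal F}(\bar x)\subset\mathcal L=\mathcal M(\bar x,0)^\circ,\qquad \mathcal M(\bar x,0)\subset\widehat{\mathcal N}_{\mathcal F}(\bar x).$$

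The following notions are from [7]. In them, $v^k\in\mathcal M(x^k,r^k)$ and $r^k\searrow0$.

- $\bar x$ is a *KKT point* if $-f'(\bar x)\in\mathcal M(\bar x,0)$.
- $\bar x$ is an *s-AKKT point* if $f'(x^k)+v^k\to0$ for some such sequences with $x^k\to\bar x$. For a *w-AKKT point*, the convergences are weak\* and weak, respectively.
- $\bar x$ is *s-AKKT regular* if $x^k\to\bar x$ and $v^k\to v$ imply $v\in\mathcal M(\bar x,0)$. It is *sw-AKKT regular* if this remains true for $v^k\rightharpoonup^*v$.
- *Abadie's CQ* (ACQ) holds if $\mathcal T_{\mathcal F}(\bar x)=\mathcal L$ and $\mathcal M(\bar x,0)=\mathcal L^\circ$. Under ACQ, a local minimizer is a KKT point for every $f$.

We call $\{(x^k,\lambda^k,\mu^k)\}$ *complementary at $\bar x$*, cf. [2], if $x^k\in C$, $x^k\to\bar x$, and

$$\mu^k\in\mathcal N_C(x^k),\qquad\langle\lambda^k,y-G(x^k)\rangle\le0\quad\forall y\in K,\qquad\|\lambda^k\|\varphi(x^k)\to0.$$

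In this case, $G'(x^k)^*\lambda^k+\mu^k\in\mathcal M(x^k,0)$.

We use Ekeland's principle in the following form. Let $J$ be continuous and bounded below on a closed set $D$, let $x_0\in D$, and let $\varepsilon>0$ (the *slope*). Then some $x\in D$ satisfies $J(x)+\varepsilon\|x-x_0\|\le J(x_0)$ and minimizes $J+\varepsilon\|\cdot-x\|$ on $D$.

**Lemma 2.1.** *Let $\psi\colon X\to\mathbb R$ be convex and continuous, and let $x$ be a local minimizer of $\psi+\theta\circ\varphi$ on $C$, where $\theta$ has a derivative $c>0$ at $\varphi(x)$. Then there are $\zeta\in\partial d_K(G(x))$ and $\mu\in\mathcal N_C(x)$ with*

$$-c\,G'(x)^*\zeta-\mu\in\partial\psi(x).$$

*Moreover, $\|\zeta\|\le1$ and $\langle\zeta,y-G(x)\rangle\le0$ for all $y\in K$.*

*Proof.* The convex function $h\mapsto\psi(x+h)+c\,d_K(G(x)+G'(x)h)$ has the same directional derivatives at $0$ as $\psi+\theta\circ\varphi$ has at $x$. Hence $0$ minimizes it on $C-x$, and the convex sum and chain rules apply. The last assertion follows from the definition of $\partial d_K$. ∎

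## 3. The Asymptotic KKT Conditions

A *gauge* is a continuous, nondecreasing function $\omega\colon(0,\infty)\to(0,\infty)$. It is *admissible* if $\int_0^1dr/\omega(r)<\infty$. For instance, a gauge equal to $r\log^2(1/r)$ near $0$ is admissible. For $x\in C\setminus\mathcal F$, define

$$\sigma(x):=\inf\{\|G'(x)^*\zeta+\mu\|\mid\zeta\in\partial d_K(G(x)),\ \mu\in\mathcal N_C(x)\}.$$

An almost feasible sequence $\{x^k\}\subset C\setminus\mathcal F$ is *$\omega$-singular* if $\sigma(x^k)\le\omega(\varphi(x^k))$ for all $k$.

**Definition 3.1.** Let $\bar x\in\mathcal F$.

(a) Condition $(S_\omega)$ holds at $\bar x$ if there is $\delta>0$ with the following property. For every $\omega$-singular sequence in $B_\delta(\bar x)$ and all $z\in X$, $v\in X^*$, $\varepsilon>0$, some $\hat x\in\mathcal F$ satisfies

$$\|\hat x-z\|\le\limsup_k\|x^k-z\|+\varepsilon,\qquad\langle v,\hat x\rangle\le\limsup_k\langle v,x^k\rangle+\varepsilon.\tag{3.1}$$

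(b) Condition $(D_\omega)$ holds at $\bar x$ if there are $\delta>0$ and $\kappa\ge1$ such that every $\omega$-singular sequence in $B_\delta(\bar x)$ satisfies

$$d_{\mathcal F}(z)\le\kappa\limsup_k\|x^k-z\|\qquad\forall z\in X.\tag{3.2}$$

Clearly, $(S_\omega)$ implies $(D_\omega)$. The next lemma uses the change of function known from nonlinear error bounds, see [4].

**Lemma 3.2.** *Let $\omega$ be admissible. Under $(S_\omega)$, respectively $(D_\omega)$, property (3.1), respectively (3.2), holds for every almost feasible sequence in $B_{\delta/2}(\bar x)$.*

*Proof.* Put $\theta(s):=\int_0^sdr/\omega(r)$. Apply Ekeland's principle with slope $1$ to $\theta\circ\varphi$ on $C$, starting at $x^k$. The resulting points satisfy

$$\theta(\varphi(\tilde x^k))+\|\tilde x^k-x^k\|\le\theta(\varphi(x^k))\to0.$$

If infinitely many $\tilde x^k$ are feasible, they provide (3.1) and (3.2). Otherwise, Lemma 2.1 gives $\sigma(\tilde x^k)\le\omega(\varphi(\tilde x^k))$ for large $k$. A tail of $\{\tilde x^k\}$ is then $\omega$-singular and lies in $B_\delta(\bar x)$. Since $\|\tilde x^k-x^k\|\to0$, the claim follows. ∎

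**Proposition 3.3.** *Let $\bar x\in\mathcal F$ and let $\omega$ be a gauge. Each of (a)–(c) implies $(S_\omega)$, and (d) implies $(D_\omega)$.*

*(a) Every $\omega$-singular sequence near $\bar x$ has a feasible weak cluster point. This holds if $X$ is reflexive and (1.1) is valid.*

*(b) Every $\omega$-singular sequence near $\bar x$ satisfies $d_{\mathcal F}(x^k)\to0$. This holds under Robinson's CQ.*

*(c) $C=X=L^p(\Omega;\mathbb R^n)$ for a finite measure space and $1<p<\infty$, and $G(x)\in K$, with $Y=L^1(\Omega;\mathbb R^l)\times\mathbb R^m$, represents the constraints*

$$g(s,x(s))\in K_1\ \text{ a.e.},\qquad\int_\Omega h(s,x(s))\,ds\in K_2.$$

*Here, $K_1,K_2$ are closed and convex, $g,h$ are Carathéodory functions, and $|h(s,a)|\le c(1+|a|^q)$ for some $1\le q<p$.*

*(d) $X$ is a dual space, $C$ is weak\* closed, and $\varphi$ is weak\* lower semicontinuous.*

*Proof.* In (a) and (d), take a weak or weak\* cluster point as $\hat x$. Assertion (b) is immediate, and Robinson's CQ gives a local error bound [13].

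For (c), let $\{x^k\}$ be bounded and almost feasible, and fix $z$ and $v$. We pass to subsequences freely. We may assume that $d_{K_1}(g(s,x^k(s)))\to0$ a.e. By the subsequence splitting lemma [10], we may also assume that $\{|x^k|^p\chi_{\Omega\setminus\Omega_k}\}$ is uniformly integrable for certain sets $\Omega_k$ whose measure tends to $0$.

Let $u^k$ equal $\bar x$ on $\Omega_k$ and $x^k$ elsewhere. Then $d_{K_1}(g(s,u^k(s)))\to0$ a.e. and $\limsup\|u^k-z\|\le\limsup\|x^k-z\|$. Hölder's inequality shows that the integrals of $h(\cdot,u^k)-h(\cdot,x^k)$ and of $v\cdot(u^k-x^k)$ tend to $0$. The functions

$$\Phi^k:=\big(u^k,\ h(\cdot,u^k),\ |u^k-z|^p,\ v\cdot u^k\big)$$

are uniformly integrable, and we may assume that their integrals converge. Artstein's lemma [3] states that there is then an integrable $\Phi$ with $\int\Phi=\lim\int\Phi^k$ such that $\Phi(s)$ is a cluster point of $\{\Phi^k(s)\}$ a.e. Let $\hat x$ be its first block. By continuity, $\Phi=(\hat x,h(\cdot,\hat x),|\hat x-z|^p,v\cdot\hat x)$ and $g(s,\hat x(s))\in K_1$ a.e. Hence $\hat x$ is feasible and satisfies (3.1). ∎

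Case (c) includes the complementarity constraints $0\le x_1\perp x_2\ge0$ in $L^2(0,1)^2$, for which (1.1) is false. By case (a), the next theorem contains [7, Proposition 3.3].

**Theorem 3.4.** *Let $(S_\omega)$ hold at $\bar x\in\mathcal F$ for an admissible gauge $\omega$. Suppose that $-f'(\bar x)\in\widehat{\mathcal N}_{\mathcal F}(\bar x)$, as is the case at a local minimizer. Then there is a complementary sequence at $\bar x$ with*

$$f'(x^k)+G'(x^k)^*\lambda^k+\mu^k\to0.$$

*In particular, $\bar x$ is an s-AKKT point.*

*Proof.* Let $\bar x=0$, $v:=f'(0)$, and $\varepsilon>0$. Choose $0<\rho\le\min\{\varepsilon,\delta/2\}$ such that $\langle v,x\rangle\ge-\varepsilon\|x\|$ on $\mathcal F\cap B_{2\rho}(0)$. Put

$$J_k:=\langle v,\cdot\rangle+k\varphi,\qquad m_k:=\inf_{C\cap B_\rho(0)}J_k\le0.$$

The numbers $m_k$ increase to a limit $m$. Points $z^k\in C\cap B_\rho(0)$ with $J_k(z^k)\le m_k+1/k$ are almost feasible and satisfy $\limsup\langle v,z^k\rangle\le m$. Lemma 3.2 provides $\hat x\in\mathcal F\cap B_{2\rho}(0)$ with $\langle v,\hat x\rangle\le m+\varepsilon\rho$. Thus $m\ge-3\varepsilon\rho$.

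Fix $k$ with $m_k\ge-4\varepsilon\rho$. Apply Ekeland's principle with slope $8\varepsilon$ to $J_k$ on $C\cap B_\rho(0)$, starting at $0$. We obtain $x$ with $J_k(x)+8\varepsilon\|x\|\le0$, so $\|x\|\le\rho/2$ and the ball constraint is inactive. With $\lambda:=k\zeta$, Lemma 2.1 gives

$$\|v+G'(x)^*\lambda+\mu\|\le8\varepsilon,\qquad\|\lambda\|\varphi(x)\le k\varphi(x)\le\|v\|\varepsilon.$$

Now let $\varepsilon\searrow0$ and use the continuity of $f'$. ∎

Applying the theorem to linear objectives gives the following consequence.

**Corollary 3.5.** *If $\bar x$ is s-AKKT regular and $(S_\omega)$ holds for an admissible $\omega$, then $\widehat{\mathcal N}_{\mathcal F}(\bar x)=\mathcal M(\bar x,0)$. Hence, for every $f$, local minimality of $\bar x$ implies the KKT conditions.*

For reflexive $X$, this equality is Guignard's CQ in the sense of [7].

## 4. Relation to Abadie's Constraint Qualification

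The proof of ACQ in [7] uses the polarity between limiting normals and Clarke tangents, which is not available in general Banach spaces. We instead minimize the distance to a segment, a device related to the mean value inequalities of Clarke and Ledyaev [8].

**Proposition 4.1.** *Let $(D_\omega)$ hold at $\bar x$ for an admissible $\omega$, and let $d\notin\mathcal T^{\rm Cl}_{\mathcal F}(\bar x)$. Then there is a complementary sequence at $\bar x$ such that $v^k:=G'(x^k)^*\lambda^k+\mu^k$ is bounded and $\inf_k\langle v^k,d\rangle>0$.*

*Proof.* Let $\|d\|=1$. There are $\varepsilon\in(0,1)$, feasible points $u^k\to\bar x$, and $t_k\searrow0$ with $d_{\mathcal F}(u^k+t_kd)>3\kappa\varepsilon t_k$. Fix a large $k$, and write $u=u^k$, $t=t_k$. There is $n\in\mathbb N$ with

$$\|x-u-td\|+n\varphi(x)>3\varepsilon t\qquad\forall x\in C.\tag{4.1}$$

Otherwise, $B_{3\varepsilon t}(u+td)$ would contain an almost feasible sequence, contradicting Lemma 3.2.

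Equip $X\times\mathbb R$ with the sum norm. Apply Ekeland's principle with slope $\varepsilon$, starting at $(u,0)$, to

$$J(x,s):=\|x-u-sd\|+n\varphi(x)-3\varepsilon s\qquad\text{on }C\times[0,t].$$

The resulting point satisfies $J(x,s)\le0$. Hence $\|x-u\|\le4t$ and $n\varphi(x)\le3t$, and (4.1) shows that $s<t$. Lemma 2.1, applied in $X\times\mathbb R$, gives $w\in\partial\|\cdot\|(x-u-sd)$ and $v=G'(x)^*(n\zeta)+\mu$ with

$$\|w+v\|\le\varepsilon,\qquad-\langle w,d\rangle-3\varepsilon\ge-\varepsilon.$$

Therefore $\|v\|\le2$, $\langle v,d\rangle\ge\varepsilon$, and $\|n\zeta\|\varphi(x)\le3t$. Letting $k\to\infty$ completes the proof. ∎

We use the following form of AKKT regularity.

**(R)** If $x^k\to\bar x$ and the sequence $v^k\in\mathcal M(x^k,0)$ is bounded, then $\{v^k\}$ has a weak\* cluster point in $\mathcal M(\bar x,0)$.

If the unit ball of $X^*$ is weak\* sequentially compact, then sw-AKKT regularity implies (R). This applies whenever $X$ is separable or reflexive. Thus, the next theorem contains the result on ACQ in [7].

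**Theorem 4.2.** *Let (R) and $(D_\omega)$ hold at $\bar x\in\mathcal F$ for an admissible $\omega$. Then ACQ holds, and $\mathcal T^{\rm Cl}_{\mathcal F}(\bar x)=\mathcal L$.*

*Proof.* Suppose that $d\in\mathcal L\setminus\mathcal T^{\rm Cl}_{\mathcal F}(\bar x)$. Proposition 4.1 and (R) give $v\in\mathcal M(\bar x,0)$ with $\langle v,d\rangle>0$, which is impossible.

Let $S$ be the intersection of $\mathcal M(\bar x,0)$ with the unit ball of $X^*$. Bounding $\lambda$ and $\mu$ shows that $S$ is a countable union of weak\* compact sets. By (R) with $x^k=\bar x$, it is also weak\* countably compact. Hence $S$ is weak\* compact. By the Krein–Šmulian theorem, the convex cone $\mathcal M(\bar x,0)$ is weak\* closed, so it equals $\mathcal L^\circ$. ∎

By Proposition 3.3(d), this theorem applies to weak\* lower semicontinuous constraint violations in spaces such as $L^\infty$ and spaces of measures.

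## 5. Analytic Constraints

A mapping is *analytic* near $0$ if it has the form $\sum_pH_p(x,\dots,x)$ there, with symmetric $p$-linear maps satisfying $\|H_p\|\le cr^{-p}$ for some $c,r>0$.

We first prove a substitute for the Lyapunov–Schmidt reduction which needs no projections. The division by leading monomials and the choice of weighted norms adapt the method of Grauert [9].

**Lemma 5.1.** *Let $H\colon X\to Y_0$ be analytic near $0$, where $Y_0$ is a Banach space and $H(0)=0$. Assume that $A:=H'(0)$ has closed range, and let $E\subset\ker A$ be a finite-dimensional subspace. Then there are $N\ge0$ and mappings $j\colon E\to X$, $a_i\colon E\to\mathbb R$, $y_i\colon E\to Y_0$, analytic near $0$, such that*

$$j(\xi)=\xi+O(\|\xi\|^2),\qquad a_i(0)=0,\qquad H(j(\xi))=\sum_{i=1}^Na_i(\xi)\,y_i(\xi),$$

*and $y_1(0),\dots,y_N(0)$ are linearly independent modulo $\operatorname{ran}A$.*

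*Proof.* Identify $E$ with $\mathbb R^n$. Order the exponents $\alpha\in\mathbb N_0^n$ first by degree and then lexicographically. This order is compatible with addition, and every exponent has finitely many predecessors.

*Step 1: Formal construction.* We modify polynomials $j,a_i,y_i$ so as to remove, one after another, the coefficients of the power series

$$\Delta:=H\circ j-\sum_ia_iy_i.$$

Initially, $j(\xi)=\xi$ and $N=0$, so $\Delta$ has no terms of degree less than $2$. At every stage, $a_i$ is a monomial $\xi^{\beta_i}$ plus later terms.

Suppose that all coefficients before $\alpha$ have been removed, and let $c_\alpha\in Y_0$ be the current coefficient of $\xi^\alpha$. We apply the first of the following rules which is applicable.

(i) If $\alpha=\beta_i+\gamma$ for some $i$ and $\gamma\in\mathbb N_0^n$, choose one such $i$ and add $\xi^\gamma c_\alpha$ to $y_i$. Here $\gamma\ne0$, since $\beta_i$ precedes $\alpha$.

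(ii) If $c_\alpha=\sum_is_iy_i(0)-Ax$ for some $s_i$ and $x$, add $\xi^\alpha x$ to $j$ and $s_i\xi^\alpha$ to each $a_i$. The space $\operatorname{ran}A+\operatorname{span}\{y_i(0)\}$ is closed. By the open mapping theorem, we can and do require $\|x\|+\sum_i|s_i|\le\kappa\|c_\alpha\|$, where $\kappa$ depends only on $A$ and the current vectors $y_i(0)$.

(iii) Otherwise, increase $N$ by one and set $\beta_N:=\alpha$, $a_N:=\xi^\alpha$, $y_N:=c_\alpha$.

Each rule removes the coefficient at $\alpha$ and leaves all earlier ones unchanged. The vectors $y_i(0)$ never change, and they are linearly independent modulo $\operatorname{ran}A$. No $\beta_i$ is componentwise greater than or equal to an earlier one. By Dickson's lemma, rule (iii) is therefore used only finitely often. In the limit, we obtain formal series with $\Delta=0$.

*Step 2: Convergence.* Fix an integer $D\ge2$ exceeding all $|\beta_i|$. Let $j^0,a_i^0,y_i^0$ be the polynomials obtained after treating all exponents of degree less than $D$. From then on, $N$ and $\kappa$ are fixed. For a power series $P$, put

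$$\|P\|_\rho:=\sum_\alpha\|P_\alpha\|\rho^\alpha,\qquad\rho_l:=\tau s^{D^{n-l}},\qquad s,\tau\in(0,1).$$

Let $\alpha$ come after $\beta_i$. If the degrees agree, then $\rho^\alpha\le s\rho^{\beta_i}$. Otherwise, $\rho^\alpha/\rho^{\beta_i}=O(\tau)$ for fixed $s$. We can thus fix $s$ such that, for all small $\tau$,

$$\|a_i^0-\xi^{\beta_i}\|_\rho\le\tfrac14\rho^{\beta_i}.\tag{5.1}$$

At a later stage, write the current polynomials as $j^0+u$, $a_i^0+b_i$, $y_i^0+z_i$. Then $\Delta=\Lambda+Q$, where

$$\Lambda:=Au-\sum_ib_iy_i(0)-\sum_i\xi^{\beta_i}z_i$$

and

$$\begin{aligned}Q:={}&\Big(H\circ j^0-\sum_ia_i^0y_i^0\Big)+\big(H\circ(j^0+u)-H\circ j^0-Au\big)\\&-\sum_ib_i\big(y_i^0-y_i(0)\big)-\sum_i(a_i^0-\xi^{\beta_i})z_i-\sum_ib_iz_i.\end{aligned}$$

Let $I$ be the set of exponents of degree at least $D$ treated so far, and put $S:=\sum_{\alpha\in I}\|c_\alpha\|\rho^\alpha$. Rules (i) and (ii) give

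$$\Lambda=-\sum_{\alpha\in I}c_\alpha\xi^\alpha,\qquad\|u\|_\rho+\sum_i\|b_i\|_\rho\le\kappa S,\qquad\sum_i\rho^{\beta_i}\|z_i\|_\rho\le S.\tag{5.2}$$

Since $\Delta$ vanishes at the exponents in $I$, the coefficient of $Q$ at each $\alpha\in I$ is $c_\alpha$. The same is true at the next exponent, because $\Lambda$ vanishes there. The next value $S^+$ of $S$ therefore satisfies $S^+\le\|Q\|_\rho$.

Suppose that $\tau$ is small and $S\le\tau$. The first term of $Q$ has order at least $D$, so its norm is $O(\tau^D)$. The norms of the second and third terms are $O(\tau S)$, since $\|j^0\|_\rho=O(\tau)$. By (5.1) and (5.2), the norm of the fourth is at most $S/4$, and that of the fifth is $O(\tau^{1-D}S^2)$. Thus,

$$S^+\le c\tau^D+\tfrac14S+c\,(\tau+\tau^{1-D}S)\,S$$

with $c$ independent of $\tau$ and of the stage. For sufficiently small $\tau$, the bound $S\le2c\tau^D$ implies $S^+\le2c\tau^D$. As $S=0$ initially, this bound holds at every stage. By (5.2), all series converge for $|\xi_l|<\rho_l$, and $\|j\|_\rho=O(\tau)$. Hence the formal identity $\Delta=0$ is an identity of functions near $0$. ∎

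We now consider constraints of the form

$$H(x)=0,\qquad g(x)\in K_1,\qquad\Gamma(x)\in K_2.\tag{5.3}$$

That is, $C=X$, $G=(H,g,\Gamma)$, $Y=Y_0\times\mathbb R^m\times Y_2$, and $K=\{0\}\times K_1\times K_2$. Any of the three blocks may be absent.

**Theorem 5.2.** *Let $X,Y_0,Y_2$ be arbitrary Banach spaces, and let $\bar x$ be feasible for (5.3). Assume that*

*(a) $H$ and $g$ are analytic near $\bar x$, and the closed convex set $K_1$ is semialgebraic;*

*(b) if the third block is present, some $d_0\in\mathcal L$ satisfies $\Gamma(\bar x)+\Gamma'(\bar x)d_0\in\operatorname{int}K_2$.*

*If $\bar x$ is s-AKKT regular, then ACQ holds. In particular, for every $f$, local minimality of $\bar x$ implies the KKT conditions.*

Assumption (a) allows finitely many inequalities as well as second-order cone and semidefinite constraints. Assumption (b) allows pointwise constraints in $L^\infty$ or $C(\bar\Omega)$.

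*Proof.* Let $\bar x=0$, $A:=H'(0)$, and $M:=\mathcal M(0,0)$. If the third block is absent, put $d_0:=0$.

*Step 1: The range of $A$ is closed, and $M=\mathcal L^\circ$.* Regularity implies that $M$ is norm closed. Let $w\in M$ satisfy $\langle w,d_0\rangle=0$. In a representation of $w$, the contribution of each block is nonpositive at $d_0$, and hence zero. By (b), the multiplier of the third block vanishes. Thus,

$$w\in M,\quad\langle w,d_0\rangle=0\quad\Longrightarrow\quad w\in\operatorname{ran}A^*+\operatorname{ran}g'(0)^*.\tag{5.4}$$

Consequently, $\operatorname{ran}A^*$ has finite codimension in the Banach space $M\cap(-M)$. An operator range of finite codimension is closed. By the closed range theorem, $\operatorname{ran}A$ is closed and $\operatorname{ran}A^*=(\ker A)^\perp$.

The cone $M_1:=\operatorname{ran}A^*+g'(0)^*\mathcal N_{K_1}(g(0))$ is the preimage of a finite-dimensional cone under the restriction map $X^*\to(\ker A)^*$. Its norm closure is therefore weak\* closed and equals $M_1^{\circ\circ}$. By (b), the convex sum and chain rules give

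$$\mathcal L^\circ=M_1^{\circ\circ}+\Gamma'(0)^*\mathcal N_{K_2}(\Gamma(0))\subset\operatorname{cl}M=M.$$

*Step 2: Reduction to finite dimensions.* Let $d\in\mathcal L$. We have to show that $d\in\mathcal T_{\mathcal F}(0)$. This cone is closed, so we may replace $d$ by $d+sd_0$ with $s>0$. Then $\Gamma'(0)d\in\operatorname{int}\mathcal T_{K_2}(\Gamma(0))$, and all points $td+o(t)$ satisfy the third constraint for small $t>0$. Only the first two constraints remain to be considered.

Choose a finite-dimensional subspace $E\subset\ker A$ which contains $d$ and $d_0$ and satisfies $g'(0)E=g'(0)\ker A$. By (5.4),

$$w\in M,\quad w|_E=0\quad\Longrightarrow\quad w\in(\ker A)^\perp=\operatorname{ran}A^*.\tag{5.5}$$

Take $j,a_i,y_i$ from Lemma 5.1. Choose $\ell_i\in\ker A^*$ with $\langle\ell_i,y_l(0)\rangle=\delta_{il}$, and define

$$h:=(\ell_1\circ H,\dots,\ell_N\circ H,g),\qquad\tilde h:=h\circ j,\qquad K':=\{0\}\times K_1\subset\mathbb R^{N+m}.$$

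The matrix $B(\xi):=(\langle\ell_i,y_l(\xi)\rangle)_{i,l}$ is the identity at $\xi=0$. The first $N$ components of $\tilde h(\xi)$ are $B(\xi)a(\xi)$. With Euclidean norms, we obtain

$$|a(\xi)|\le2\,d_{K'}(\tilde h(\xi))\qquad\text{near }0.\tag{5.6}$$

Hence $\tilde h(\xi)\in K'$ implies that $j(\xi)$ satisfies the first two constraints. It suffices to prove that $d$ is tangent to $\tilde h^{-1}(K')$ at $0$.

*Step 3: A curve of multipliers.* Suppose that $d$ is not tangent. Extend $\tilde h$ to all of $E$ by a smooth cutoff. Since $\dim E<\infty$, Propositions 3.3(a) and 4.1 apply to the reduced system. After passing to a subsequence, they give $\xi^k\to0$, multipliers $\eta^k$, and $u\in E^*$ with $\langle u,d\rangle>0$ such that

$$\tilde h'(\xi^k)^*\eta^k\to u,\qquad\langle\eta^k,y-\tilde h(\xi^k)\rangle\le0\quad\forall y\in K',\qquad|\eta^k|\,d_{K'}(\tilde h(\xi^k))\to0.\tag{5.7}$$

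Let $\Sigma$ consist of the tuples $(\xi,\hat\eta,\tau,u',r)$, with $\xi$ near $0$, for which

$$\tau>0,\quad\tilde h'(\xi)^*\hat\eta=\tau u',\quad\langle\hat\eta,y-\tilde h(\xi)\rangle\le0\ \ \forall y\in K',\quad|\hat\eta|\,d_{K'}(\tilde h(\xi))=\tau r.$$

By the Tarski–Seidenberg theorem, $\Sigma$ is the preimage of a semialgebraic set under an analytic map, so it is semianalytic. Taking $\tau_k:=1/(1+|\eta^k|)$ and $\hat\eta^k:=\tau_k\eta^k$, we see that its closure contains a point of the form $(0,\hat\eta,\tau,u,0)$.

The curve selection lemma [12] states that every point in the closure of a semianalytic set is the value at $t=0$ of an analytic curve which lies in the set for small $t>0$. We obtain an analytic curve $\xi(t)$ with $\xi(0)=0$ and a meromorphic curve $\eta(t):=\hat\eta(t)/\tau(t)$ which satisfy (5.7) as $t\searrow0$.

Let $q\ge0$ be the least integer for which $t^q\eta(t)$ is analytic at $0$. Then $t^{-q}=O(1+|\eta(t)|)$, so (5.6) and (5.7) give

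$$t^{-q}|a(\xi(t))|\to0.\tag{5.8}$$

*Step 4: Lifting the multipliers.* Put $x(t):=j(\xi(t))$. Let $\mathcal A$ be the set of analytic germs $t\mapsto\lambda(t)\in Y_0^*$ with $\langle\lambda(t),y_i(\xi(t))\rangle=0$ for all $i$. For $\lambda\in\mathcal A$, define

$$v_\lambda(t):=h'(x(t))^*\eta(t)+t^{-q}H'(x(t))^*\lambda(t)\in X^*.$$

Since $\langle\lambda(t),H(x(t))\rangle=0$, the sign condition in (5.7) shows that $v_\lambda(t)\in\mathcal M(x(t),0)$ for small $t>0$. Differentiating $H\circ j=\sum_ia_iy_i$ gives

$$j'(\xi(t))^*H'(x(t))^*\lambda(t)=\sum_ia_i(\xi(t))\,y_i'(\xi(t))^*\lambda(t).$$

Together with (5.7) and (5.8), this yields

$$j'(\xi(t))^*v_\lambda(t)\to u\qquad\forall\lambda\in\mathcal A.\tag{5.9}$$

Let $p\in\{0,\dots,q\}$ be the least integer such that $t^pv_\lambda(t)$ is analytic at $0$ for some $\lambda\in\mathcal A$, and fix such a $\lambda$. The limit $w:=\lim_{t\searrow0}t^pv_\lambda(t)$ exists in the norm of $X^*$. The sets $\mathcal M(x,0)$ are cones, so s-AKKT regularity gives $w\in M$.

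Suppose that $p>0$. Then $w|_E=0$ by (5.9), and (5.5) gives $w=A^*\lambda_0$ for some $\lambda_0\in Y_0^*$. Since $B(\xi(t))$ is invertible, there are analytic functions $b_i$ with

$$\lambda_1(t):=\lambda_0-\sum_ib_i(t)\ell_i\in\mathcal A.$$

Moreover, $A^*\lambda_1(0)=w$. For $\tilde\lambda:=\lambda-t^{q-p}\lambda_1\in\mathcal A$, the analytic function $t^pv_{\tilde\lambda}(t)$ vanishes at $0$. This contradicts the minimality of $p$.

Thus $p=0$, and (5.9) gives $w|_E=u$. But then $w\in M$ and $d\in\mathcal L$ satisfy $\langle w,d\rangle>0$, a contradiction. ∎

The class (5.3) contains [7, Example 3.6], whose minimizer is not an s-AKKT point. So AKKT regularity is a CQ on a class of problems for which the AKKT conditions themselves need not hold at minimizers.

## 6. Examples

The first example shows that admissibility of the gauge cannot be relaxed in Theorems 3.4 and 4.2. It also shows that analyticity in Theorem 5.2 cannot be replaced by continuous differentiability. Related failures of nonsmooth fuzzy calculus are given in [14].

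**Example 6.1.** Let $\omega$ be any gauge with $\int_0^1dr/\omega(r)=\infty$. Let $C=X=\mathbb R\times\ell^2$ and $K=(-\infty,0]$. We construct a continuously differentiable $G$, a linear $f$, and a global minimizer $\bar x$ with the following properties:

- there is no $\omega$-singular sequence near $\bar x$, so $(S_\omega)$ and $(D_\omega)$ hold;
- $\bar x$ is sw-AKKT regular;
- $\bar x$ is not a w-AKKT point, and hence not a KKT point.

We have $\omega(r)\to0$ as $r\searrow0$, and we may assume that $\omega$ is bounded. Let $\varepsilon_n:=2^{-n}$, and let $Q_n$ be the projection onto the coordinates with index at least $n$. For $w\in\ell^2$, put

$$u_n:=(Q_nw+\varepsilon_ne_n)_+,\qquad p_n:=(\varepsilon_ne_n-w)_+,$$

$$R_n(w):=\sqrt{\|u_n\|^2+\varepsilon_n^2}-\sqrt{\|p_n\|^2+\varepsilon_n^2}+6\varepsilon_n.$$

With $w_-:=(-w)_+$, the difference between $R_n(w)$ and $\|(Q_nw)_+\|-\|w_-\|$ lies in $[4\varepsilon_n,8\varepsilon_n]$. Hence,

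$$0\le R_n(w)-R_{n+1}(w)\le|w_n|+8\varepsilon_n,\qquad R_n(w)\to-\|w_-\|.$$

The function $R_n$ is continuously differentiable, with

$$\nabla R_n(w)=\frac{u_n}{\sqrt{\|u_n\|^2+\varepsilon_n^2}}+\frac{p_n}{\sqrt{\|p_n\|^2+\varepsilon_n^2}}\ge0.$$

The $n$-th entries of $u_n$ and $p_n$ add up to at least $2\varepsilon_n$. Therefore $1/\sqrt2\le\|\nabla R_n\|\le2$. The $i$-th entry of $\nabla R_n(w)$ vanishes if $i<n$ and $w_i\ge0$.

Let $\beta(s):=3s^2-2s^3$. Define $R(\tau,\cdot):=R_1$ for $\tau\le1$ and

$$R(\tau,\cdot):=(1-\beta(\tau-n))R_n+\beta(\tau-n)R_{n+1}\qquad\text{for }\tau\in[n,n+1].$$

Then $R$ is continuously differentiable, and $\frac12\le\|\nabla_wR\|\le2$. On $[n,n+1]$, we have $0\le-\partial_\tau R\le\frac32(|w_n|+8\varepsilon_n)$. For $a>0$, set

$$\Theta(a):=\int_a^1\frac{dr}{\omega(r)},\qquad b(a):=\int_0^a\frac{dr}{\sqrt{\omega(r)+r}},\qquad\Psi(a,w):=b(a)+R(\Theta(a),w).$$

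As $a\searrow0$, we have $\Theta(a)\to\infty$, $b'(a)\to\infty$, and $\omega(a)b'(a)\to0$. Further,

$$\partial_a\Psi=b'(a)+|\partial_\tau R|/\omega(a)>0,$$

and $\Psi(\cdot,w)$ increases from $-\|w_-\|$ to $\infty$.

Let $G:=0$ on $\{0\}\times\ell^2_+$. Elsewhere, let $G(t,w)$ be the unique solution $a>0$ of $\Psi(a,w)=t^2$. Then $\mathcal F=\{0\}\times\ell^2_+$. Outside $\mathcal F$, the implicit function theorem gives

$$\nabla G(t,w)=(2t,-\nabla_wR)/\partial_a\Psi.\tag{6.1}$$

For each $a>0$, the set $\{G<a\}=\{\Psi(a,w)>t^2\}$ is open and contains $\mathcal F$. So $G$ is continuous. By (6.1), $\nabla G$ tends to $0$ at the points of $\mathcal F$. Hence $G$ is continuously differentiable, with $G'=0$ on $\mathcal F$.

Let $\bar x:=(0,(2^{-i})_i)$ and $f(t,w):=-t$. Then $\bar x$ is a global minimizer. By (6.1), each $(v_0,v_1)\in\mathcal M((t,w),r)$ satisfies $|v_0|\le4|t|\,\|v_1\|$. Weakly convergent sequences are bounded, so $\bar x$ is not a w-AKKT point.

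If $x^k\to\bar x$ and $v^k\in\mathcal M(x^k,r^k)$, then each fixed entry of $v_1^k$ vanishes for large $k$. Every weak limit of $\{v^k\}$ is therefore $0$, and $\bar x$ is sw-AKKT regular.

Finally, let $x\in B_{1/4}(\bar x)\setminus\mathcal F$ and $a:=G(x)$. Then $\sigma(x)\ge1/(2\partial_a\Psi)$, while $\omega(a)\,\partial_a\Psi\le\frac38+o(1)$ uniformly as $a\searrow0$. Thus $\sigma(x)>\omega(a)$ for small $a$, and $B_{1/4}(\bar x)$ contains no $\omega$-singular sequence. ◊

The second example shows that the set $K_1$ in Theorem 5.2 cannot be replaced by an infinite-dimensional cone, even for affine constraints.

**Example 6.2.** Let $C=X=\ell^1$, $Y=\ell^2$, $K=-\ell^2_+$, and

$$G(x)_n:=2^{-n}(x_1+\dots+x_n-1/n),\qquad f(x):=-\sum_ix_i.$$

The point $0$ is a global minimizer. It is not a KKT point, because $\mathcal M(0,0)=\{0\}$.

Every $v\in\mathcal M(x,r)$ belongs to $c_0$, is nonincreasing, and satisfies

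$$\sum_n\frac{v_n-v_{n+1}}n\le r+\langle v,x\rangle.$$

A norm limit of such vectors, as $x\to0$ and $r\searrow0$, is a constant sequence in $c_0$ and hence zero. Thus $0$ is s-AKKT regular.

By Proposition 3.3(d), $(D_\omega)$ holds for every gauge. So the example also shows that $(S_\omega)$ cannot be replaced by $(D_\omega)$ in Theorem 3.4, and that (R) cannot be replaced by s-AKKT regularity in Theorem 4.2. ◊

## 7. Final Remarks

For continuously differentiable data, AKKT regularity needs a supplementary assumption even in Hilbert spaces. We have shown that this assumption is required only along singular sequences, and we have determined exactly which gauges may be used to define them. For the analytic systems (5.3), the assumption can be omitted.

We do not know whether Theorem 5.2 remains true for closed convex sets $K_1$ that are not semialgebraic. We also leave open whether local minimizers of (5.3) in reflexive spaces are always s-AKKT points.
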